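# Additive Privacy Gain of Quantizers in Distributed Estimation with Correlated Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much privacy a quantizer provides when the privacy noises are correlated. Under independent Gaussian noises, a binary-valued quantizer is known to divide the Fisher information by at least $\pi/2$. This multiplicative effect is shown to be a special case of an additive one. For every stationary Gaussian noise with covariance matrix $\Sigma$, variance $\sigma^2$ and one-step prediction error variance $\nu^2>0$, the Fisher information matrix of the bits is at most
$$\Big(\Sigma+\Big(\frac\pi2-1\Big)\frac{\nu^4}{\sigma^2}I\Big)^{-1}.$$
The bound holds for all horizons and inputs, and the thresholds may depend on earlier bits. It follows from a theorem on general causal filters, whose dependence on the filter memory has optimal order. A uniform bound is also obtained for Laplacian and Cauchy innovations. Consequently, a 1-bit distributed estimation algorithm keeps its dynamically enhanced privacy under every square-summable noise filter. Under zero-sum noises, the leakage of the bits tends to zero at a polynomial rate, although that of the unquantized signals is infinite. Almost sure convergence rates are established under a decay condition on the filter.

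## I. Introduction

Sensors in a network can estimate a parameter that none of them can identify alone by exchanging messages [1]. These messages depend on local observations, which may be confidential. A standard protection is to add noise before transmission. The remaining leakage can be measured by Fisher information, which limits an adversary's accuracy through the Cramér-Rao bound [2].

Ke, Wang and Zhang [3] combine privacy noises with binary-valued quantizers. Their algorithm sends one bit per link and step, and the leakage about the $k$-th observation tends to zero as $k$ grows. They also prove that, under Gaussian noises, the quantizer reduces Fisher information by a factor of at least $\pi/2$, and they interpret this as a multiplicative effect. Both results require a fresh independent noise sample for every bit.

Many privacy mechanisms correlate their noises deliberately. Private consensus uses noises that sum to zero over time [4]. Private continual counting and learning pass white noise through a causal filter, such as $(1-z)^{1/2}$ [5], [6]. These noises have little power at low frequencies, where a slowly changing estimate carries its information.

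For independent noises, the Fisher information of quantized data is explicit [7]. For correlated noises it involves high-dimensional orthant probabilities, and the literature mainly provides lower bounds based on moments [8]–[10]. Correlation is known to be able to reduce the quantization loss [11]. Privacy, however, requires upper bounds. Data processing gives $\Sigma^{-1}$, and communication constraints bound the trace in whitened coordinates [12]. If $\Sigma\ge\delta I$, one can split off a white component and apply [13, Theorem 2] to obtain $(\Sigma+(\frac\pi2-1)\delta I)^{-1}$. None of these gives a bound on the matrix norm that is uniform in the horizon when the noise spectrum touches zero.

This raises two questions. Is the effect of the quantizer really multiplicative, or does it only appear so under white noise? And can a quantizer protect the signal components that the noise leaves exposed?

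This paper answers both by an induction on the number of messages. A change of the input is absorbed into the successive noise samples, as in privacy amplification by iteration [14]. Its cost is computed by integration by parts, as in Malliavin representations of the score [15]. The new step is to match the change only at the quantizer thresholds, using a displacement of mean zero. The disturbances passed to later messages are then orthogonal, and only the energy of the filter matters. The contributions are as follows.

1. Under causally filtered Gaussian noise, a finite-level quantizer removes at least as much Fisher information as an additional white noise of explicit variance. For white noise and two levels, the factor $\pi/2$ is recovered exactly.
2. For binary-valued quantizers, the added variance has optimal order in the filter memory. The upper bound also shows that the moment lower bound for stationary noises is tight up to factors independent of the horizon.
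3. The algorithm of [3] keeps its leakage rate under every square-summable causal filter, with Gaussian, Laplacian or Cauchy innovations. For the filters $1-z$ and $(1-z)^{1/2}$, the quantizer turns an infinite leakage into a vanishing one.
4. Under a decay condition on the filter, the trade-off of [3] between privacy and convergence rate is retained.

Section II states the problem, and Section III gives the algorithm. Sections IV, V and VI treat privacy, convergence and their trade-off. Section VII contains examples, and Section VIII concludes. The lemmas are proved in the appendices.

*Notation.* Inequalities between symmetric matrices refer to the positive semi-definite order. $\|\cdot\|$ is the Euclidean or induced norm, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. The standard Gaussian density and distribution function are $\phi$ and $\Phi$. The orthonormal Hermite polynomials are $h_0,h_1,\dots$

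## II. Preliminaries and problem formulation

### A. Communication graphs and observation model

There are $N\ge2$ sensors. At time $k$, the link between sensors $i$ and $j$ has weight $a_{ij,k}=a_{ji,k}\ge0$, and it is active if this weight is positive.

**Assumption 1.** The weighted graph is a function of an irreducible aperiodic finite Markov chain. The union of the possible graphs is connected.

Let $\mathcal N_i$ be the neighbour set of $i$ in the union graph. Let $\bar a_{ij}$ be the stationary mean weights, and $\bar{\mathcal L}$ their Laplacian matrix. Sensor $i$ observes $y_{i,k}=H_{i,k}\theta+w_{i,k}$, where $\theta\in\mathbb R^n$ is unknown.

**Assumption 2.** The observations are mutually independent and independent of the Markov chain. They have uniformly bounded variances, and $\mathbb Ey_{i,k}=\bar H_i\theta$ with known $\bar H_i$. With $Q_i=\bar H_i^\top\bar H_i$, the smallest eigenvalue $\mu_H$ of $\sum_iQ_i$ is positive.

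### B. Quantized mechanisms and privacy metric

The privacy noises are built from independent innovations with a common density $f$.

**Assumption 3.** The density $f$ is even, positive and Lipschitz, and $J=\int (f')^2/f<\infty$.

Gaussian, Laplacian and Cauchy densities satisfy this assumption.

**Definition 1.** A *quantized mechanism* of length $m$ with $L\ge2$ levels maps $x\in\mathbb R^m$ to $S=(s_1,\dots,s_m)$ as follows.

- The noise is $d=T\xi$, where $\xi_1,\dots,\xi_m$ are innovations and $T$ is lower triangular with unit diagonal.
- At step $t$, at most $L-1$ thresholds cut $\mathbb R$ into intervals. They may depend arbitrarily on $s_1,\dots,s_{t-1}$.
- The output $s_t$ identifies the interval containing $x_t+d_t$.

The mechanism has *memory at most* $\kappa$ if $\sum_{r>t}T_{rt}^2\le\kappa$ for all $t$.

Each possible output $s$ corresponds to the event that $x+d$ lies in a box. The density of $d$ is positive and has an integrable gradient. Hence $p(s|x)=\mathbb P\{S=s\}$ is positive and continuously differentiable in $x$, with bounded gradient. The Fisher information matrix is
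$$\mathcal I_S(x)=\mathbb E\big[\nabla\ln p(S|x)\,\nabla\ln p(S|x)^\top\big].$$
Conditional Fisher information is computed from the conditional law and then averaged over the conditioning variables. For an infinite sequence of messages, Fisher information is the increasing limit over finite horizons.

### C. Problem of interest

For standard white Gaussian noise and $L=2$, the known bound $\mathcal I_S\le\frac2\pi I$ can be written in two ways:
$$\mathcal I_S\le\Big(\frac\pi2\Sigma\Big)^{-1}\qquad\text{or}\qquad\mathcal I_S\le\Big(\Sigma+\Big(\frac\pi2-1\Big)I\Big)^{-1}.$$
The first goal is to decide which form survives correlation. The second is to obtain, under correlated noises, both convergent estimates and a leakage about $y_{i,k}$ that tends to zero. The latter property gives the *dynamically enhanced privacy* of [3].

## III. Privacy-preserving algorithm design

The recursion below is that of [3]. Only the noise is changed.

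**Assumption 4.** For $j\in\mathcal N_i$, the privacy noise is
$$d_{ij,k}=\sigma_k\sum_{l=0}^{k-1}c_l\,\xi_{ij,k-l},\qquad c_0=1,\qquad\kappa=\sum_{l\ge1}c_l^2<\infty .$$
The innovations $\xi_{ij,k}$ are independent over directed links and times, and independent of the observations and the Markov chain.

Take $\sigma_k=\sigma_1k^\epsilon$ and $\alpha_k=\alpha_1k^{-\gamma}$, where $\sigma_1,\alpha_1>0$ and $\epsilon\ge0$. Fix $\beta>0$ and $k_0>\beta\max_i\|Q_i\|$. Set $\beta_k=\beta/k$ for $k\ge k_0$, and $\beta_k=0$ otherwise. Let $\varphi_k$ cycle through the standard basis of $\mathbb R^n$.

**Algorithm 1.** Fix deterministic initial estimates $\hat\theta_{i,0}$ and thresholds $C_{ij}=C_{ji}$. At time $k$, sensor $i$ performs two steps.

1. *Quantization.* Put $x_{i,k}=\varphi_k^\top\hat\theta_{i,k-1}$. For $j\in\mathcal N_i$, put $s_{ij,k}=1$ if $x_{i,k}+d_{ij,k}\le C_{ij}$, and $s_{ij,k}=-1$ otherwise. Send this bit if the link is active.
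2. *Update.* Put
$$\hat\theta_{i,k}=\hat\theta_{i,k-1}+\alpha_k\varphi_k\sum_{j\in\mathcal N_i}a_{ij,k}(s_{ij,k}-s_{ji,k})+\beta_k\bar H_i^\top\big(y_{i,k}-\bar H_i\hat\theta_{i,k-1}\big).$$

The collection of all transmitted bits is denoted by $\mathtt S$. The collection of the corresponding unquantized signals $x_{i,k}+d_{ij,k}$ is denoted by $\bar{\mathtt X}$. The graph sequence together with all observations other than $y_{i,k}$ is denoted by $\mathcal V_{i,k}$.

## IV. Privacy analysis

### A. The additive effect of quantizers

For $\kappa\ge0$, define $\lambda_\kappa>0$ by
$$\lambda_\kappa=W(\kappa/\lambda_\kappa),\qquad W(s)=\int_0^1u^s\Big(\frac1{\sqrt{1-u^2}}-1\Big)\,du.\tag{1}$$
By Lemma A.2, this root is unique and satisfies
$$\lambda_0=\frac\pi2-1,\qquad\lambda_\kappa\ge\frac{\pi/2-1}{1+\kappa},\qquad\lim_{\kappa\to\infty}\kappa\lambda_\kappa=\frac\pi2.\tag{2}$$

**Theorem 1.** Suppose Assumption 3 holds. Consider a quantized mechanism of any length, with $L$ levels and memory at most $\kappa$. Put
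$$\lambda=\frac1{12J(L-1)^2(1+\kappa)}.$$
The following hold for every input $x$.

i) $\mathcal I_S(x)\le\lambda^{-1}I$.

ii) If $f=\phi$, then $\mathcal I_S(x)\le(\Sigma+\lambda I)^{-1}$, where $\Sigma=TT^\top$.

iii) If $f=\phi$ and $L=2$, then $\mathcal I_S(x)\le(\Sigma+\lambda_\kappa I)^{-1}$.

*Proof.* For iii), let $\lambda$ instead be any number in $(0,\lambda_\kappa)$. Write $\mathcal J(g)=\int((fg)')^2/f$. We prove by induction on the length that
$$a^\top\mathcal I_S(x)a\le\|b\|^2+\lambda^{-1}\|a-Tb\|^2\tag{3}$$
for all mechanisms in the class and all $x,a$. Here $b=0$ in case i), and $b$ is arbitrary in cases ii) and iii). Length zero is trivial.

Separate the first coordinate:
$$T=\begin{pmatrix}1&0\\ \tau&T'\end{pmatrix},\qquad a=\begin{pmatrix}a_1\\a'\end{pmatrix},\qquad b=\begin{pmatrix}b_1\\b'\end{pmatrix}.$$
Then $\|\tau\|^2\le\kappa$, and $T'$ has memory at most $\kappa$. Let $\mathcal C$ be the set of $v$ for which $x_1+v$ is a threshold of the first step. Lemma A.3 provides a function $\psi$ with
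$$\psi=1\text{ on }\mathcal C,\qquad\mathbb E\psi(\xi_1)=0,\qquad\lambda\mathcal J(\psi)+\kappa\,\mathbb E\psi(\xi_1)^2\le1.\tag{4}$$
Put $e=a_1-b_1$ and $g=b_1+e\psi$, so that $g=a_1$ on $\mathcal C$. We have
$$\mathcal J(g)=b_1^2+e^2\mathcal J(\psi).$$
This is immediate if $b_1=0$. In the Gaussian case, $\mathcal J(1)=1$, and the cross term vanishes because $-\int v(\phi\psi)'(v)\,dv=\int\phi\psi=0$.

Apply Lemma A.1 with this $g$. For each value of $\xi_1$, apply the induction hypothesis to the remaining mechanism, with direction $a'-g(\xi_1)\tau$ and vector $b'$. This gives
$$
\begin{aligned}
a^\top\mathcal I_S(x)a&\le\|b\|^2+e^2\mathcal J(\psi)+\lambda^{-1}\mathbb E\big\|a'-b_1\tau-T'b'-e\psi(\xi_1)\tau\big\|^2\\
&\le\|b\|^2+\lambda^{-1}\|a'-b_1\tau-T'b'\|^2+\lambda^{-1}e^2\big(\lambda\mathcal J(\psi)+\kappa\,\mathbb E\psi(\xi_1)^2\big).
\end{aligned}
$$
The second line uses $\mathbb E\psi(\xi_1)=0$. By (4), the last term is at most $\lambda^{-1}e^2$, which proves (3).

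Part i) is (3) with $b=0$. The minimum over $b$ of the right side of (3) is $a^\top(TT^\top+\lambda I)^{-1}a$. This gives ii), and it gives iii) as $\lambda\uparrow\lambda_\kappa$. ∎

**Remark 1.** To hide a change $a$ of an unquantized input, the innovations must move by $T^{-1}a$, which can be very large. With a quantizer, only innovations near a threshold need to move. Narrowing $\psi$ reduces the disturbance $\kappa\mathbb E\psi^2$ passed to later steps and raises the immediate cost $\mathcal J(\psi)$. Condition (4) balances the two.

**Remark 2.** Part ii) cannot be extended to all densities, even with $\Sigma=TT^\top/J$. For one Laplacian sample with its input at the threshold, the bit has Fisher information exactly $J$.

**Corollary 1.** In Definition 1, take $L=2$ and let $d_1,\dots,d_m$ come from a centred stationary Gaussian sequence with variance $\sigma^2$. Let $\Sigma$ be their covariance matrix. Suppose the error variance $\nu^2$ of one-step prediction from the infinite past is positive, and put $\kappa=\sigma^2/\nu^2-1$. Then
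$$\mathcal I_S(x)\le(\Sigma+\nu^2\lambda_\kappa I)^{-1}\le\Big(\Sigma+\Big(\frac\pi2-1\Big)\frac{\nu^4}{\sigma^2}I\Big)^{-1}.$$

*Proof.* Rescale so that $\nu=1$. The Wold decomposition gives $d=T\xi+\Gamma\zeta$. Here $T$ is as in Definition 1 with memory at most $\kappa$, and $\xi,\zeta$ are independent standard Gaussian vectors.

Let $p_0$ be the output law under the noise $T\xi$, so that $p(s|x)=\mathbb Ep_0(s|x+\Gamma\zeta)$. For any vector $b_0$, Gaussian integration by parts gives
$$a^\top\nabla\ln p(S|x)=\mathbb E\big[b_0^\top\zeta+(a-\Gamma b_0)^\top\nabla\ln p_0(S|x+\Gamma\zeta)\,\big|\,S\big].$$
The second term has mean zero given $\zeta$. By Jensen's inequality and (3),
$$a^\top\mathcal I_S(x)a\le\|b_0\|^2+\|b\|^2+\lambda_\kappa^{-1}\|a-\Gamma b_0-Tb\|^2.$$
Minimize over $(b_0,b)$, and use $\Sigma=TT^\top+\Gamma\Gamma^\top$ and (2). ∎

### B. Tightness of the additive bound

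The next proposition is a form of the known moment bound [8]–[10]. It is included for comparison.

**Proposition 1.** Let $d$ be centred Gaussian with covariance $\Sigma>0$ and unit variances. Suppose each step has a fixed nonempty set of thresholds. At a given input $x$, put $q_t=\mathbb E(\mathbb E[d_t|s_t])^2$ and $K=\max_t\sum_r\Sigma_{rt}^2$. Then
$$\mathcal I_S(x)\ge\big(\Sigma+K\operatorname{diag}\{q_t^{-1}-1\}\big)^{-1}.$$

*Proof.* Regard $U_t=\mathbb E[d_t|s_t]/q_t$ as a fixed function of $s_t$. At $x$, the Jacobian of $\mathbb EU$ is $I$, so the Cramér-Rao inequality gives $\mathcal I_S(x)\ge(\operatorname{Cov}U)^{-1}$.

Expand $U_t=d_t+\sum_{r\ge2}u_{t,r}h_r(d_t)$, where $\sum_{r\ge2}u_{t,r}^2=q_t^{-1}-1$. Put $D_r=\operatorname{diag}\{u_{t,r}\}$, and let $\Sigma^{\circ r}$ be the entrywise power. Then
$$\operatorname{Cov}U=\Sigma+\sum_{r\ge2}D_r\Sigma^{\circ r}D_r.$$
For $r\ge2$, the absolute row sums of $\Sigma^{\circ r}$ are at most $K$, so $\Sigma^{\circ r}\le KI$. ∎

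**Remark 3.** Consider stationary Gaussian noise with $\nu>0$ and square-summable correlations. Suppose the inputs stay within a bounded distance of fixed binary thresholds. Corollary 1 and Proposition 1 then place $\mathcal I_S(x)^{-1}-\Sigma$ between two positive multiples of $I$, uniformly in the horizon. Thus the effect is additive from both sides. Optimal $L$-level Gaussian quantizers have $1-q_t=O(L^{-2})$, so the order $L^{-2}$ in Theorem 1 ii) cannot be improved either.

The dependence on the memory is settled by the following theorem.

**Theorem 2.** For $\kappa>0$, let $\lambda_\kappa^*$ be the largest number that can replace $\lambda_\kappa$ in Theorem 1 iii). Then
$$\frac{\pi/2-1}{1+\kappa}\le\lambda_\kappa\le\lambda_\kappa^*\le\min\Big\{\frac\pi2-1,\ \frac4\kappa\Big\}.$$

*Proof.* The lower bounds follow from (2) and Theorem 1. A single bit with its input at the threshold gives $\lambda_\kappa^*\le\pi/2-1$.

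Let $q^*$ be the supremum of $\|\mathcal I_S(0)\|$ over Gaussian binary mechanisms with zero thresholds and memory at most $\kappa$. Then $0<q^*\le1/\lambda_\kappa^*$. It suffices to prove $q^*\ge\kappa/4$.

Take such a mechanism and a unit vector $a$ with $q=a^\top\mathcal I_S(0)a>0$. Put $\ell(s)=a^\top\nabla\ln p(s|0)$. Construct a larger mechanism whose first bit is the sign of $x_0+\xi_0$. Follow this bit by $M$ copies of the given mechanism, with zero inputs and noises
$$T\xi^{(j)}+\sqrt{\kappa/M}\,\xi_0a,\qquad j=1,\dots,M,$$
where all innovations are independent. The memory is still at most $\kappa$.

Given $\xi_0=v$, the variables $\ell(S^{(j)})$ are bounded and i.i.d. Their mean is $qv\sqrt{\kappa/M}+o(M^{-1/2})$, and their variance tends to $q$. Therefore the conditional law of $Y=(Mq)^{-1/2}\sum_j\ell(S^{(j)})$ tends to $\mathcal N(\sqrt{\kappa q}\,v,1)$.

Consider the disjoint events $\{x_0+\xi_0>0,\ Y\le0\}$ and $\{x_0+\xi_0\le0,\ Y>0\}$. At $x_0=0$, the probability of each tends to
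$$\int_0^\infty\phi(v)\Phi(-\sqrt{\kappa q}\,v)\,dv\le\frac{\phi(0)^2}{\sqrt{\kappa q}}.$$
Their derivatives in $x_0$ are $\phi(0)\mathbb P\{Y\le0|\xi_0=0\}$ and $-\phi(0)\mathbb P\{Y>0|\xi_0=0\}$. Both tend to $\phi(0)/2$ in absolute value.

In the limit, each event therefore contributes at least $\sqrt{\kappa q}/4$ to the Fisher information about $x_0$. Hence $q^*\ge\sqrt{\kappa q}/2$. Letting $q\to q^*$ gives $q^*\ge\kappa/4$. ∎

### C. Dynamically enhanced privacy

**Theorem 3.** Suppose Assumptions 2–4 hold and $\bar H_i\ne0$. Let $\mu_i$ be the smallest positive eigenvalue of $Q_i$, and suppose $2\mu_i\beta+2\epsilon>1$. Put $\Lambda=12J(1+\kappa)$, or $\Lambda=1/\lambda_\kappa$ if $f=\phi$. Then Algorithm 1 satisfies
$$
\mathcal I_{\mathtt S}(y_{i,k})\le\mathcal I_{\mathtt S}(y_{i,k}|\mathcal V_{i,k})\le\Lambda|\mathcal N_i|\sum_{t>k}\frac{\beta_k^2}{\sigma_t^2}\prod_{l=k+1}^{t-1}(1-\mu_i\beta_l)^2\,\bar H_i\bar H_i^\top=O\big(k^{-1-2\epsilon}\big),
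$$
uniformly in the value of $y_{i,k}$.

*Proof.* The law of $\mathcal V_{i,k}$ does not depend on $y_{i,k}$. The first inequality is therefore data processing applied to $(\mathtt S,\mathcal V_{i,k})$.

Fix a finite horizon, the graphs and the observations. Reveal the bits of the inactive links as well, which can only increase the information. Solving the update gives
$$x_{i,t}=\sum_{k<t}g_{i,k,t}^\top y_{i,k}+(\text{a function of earlier bits}),\qquad g_{i,k,t}=\beta_k\bar H_i\prod_{l=k+1}^{t-1}(I-\beta_lQ_i)\varphi_t.\tag{5}$$
Order the bits first by time and then by link. Divide each signal by $\sigma_t$, and absorb the function of earlier bits into its threshold. The result is a binary quantized mechanism with memory at most $\kappa$, whose input is linear in the observations.

By Theorem 1, its Fisher information about $y_{i,k}$ is at most
$$\Lambda|\mathcal N_i|\sum_{t>k}\sigma_t^{-2}g_{i,k,t}g_{i,k,t}^\top.$$
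On the range of $\bar H_i^\top$, we have $0\le I-\beta_lQ_i\le(1-\mu_i\beta_l)I$. Together with $\varphi_t\varphi_t^\top\le I$, this gives the second inequality.

For $k\ge k_0$, we have $\prod_{l=k+1}^{t-1}(1-\mu_i\beta_l)\le((k+1)/t)^{\mu_i\beta}$. Comparing the sum with an integral gives the rate. ∎

**Remark 4.** This is the rate obtained in [3] for independent noises with the same $\beta_k$ and $\sigma_k$. The proof applies to every fixed value of the other observations. Integrating along a segment shows that a bounded change of $y_{i,k}$ changes the law of $\mathtt S$ by $O(k^{-1/2-\epsilon})$ in total variation. Discrete observations are thus protected too.

The next theorem makes the same comparison as [3, Theorem 2], in which the adversary reads the inputs of the quantizers.

**Theorem 4.** Suppose Assumptions 1–4 hold, the graph is fixed, $\theta$ and $y_{i,k}$ are scalar, and $\bar H_i\ne0$. Suppose the coefficients $\check c_l$ of $1/\sum_lc_lz^l$ are non-negative and not square-summable. Then, for every $k\ge k_0$,
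$$\mathcal I_{\bar{\mathtt X}}(y_{i,k}|\mathcal V_{i,k})=\infty.$$
Moreover, different values of $y_{i,k}$ give mutually singular conditional laws of $\bar{\mathtt X}$.

*Proof.* Fix $j\in\mathcal N_i$. Put $v_t=g_{i,k,t}/\sigma_t$ for $t>k$, and $v_t=0$ otherwise. The bits are functions of $\bar{\mathtt X}$. By (5), an adversary who knows $\mathcal V_{i,k}$ can compute $v_ty_{i,k}+d_{ij,t}/\sigma_t$ for all $t$. Inverting the filter yields
$$(\check c*v)_t\,y_{i,k}+\xi_{ij,t},\qquad t\ge1.$$
This sequence has Fisher information $J\sum_t(\check c*v)_t^2$. The numbers $v_t$, $t>k$, are non-zero and have a common sign. Hence $|(\check c*v)_t|\ge|v_{k+1}|\check c_{t-k-1}$, and the sum diverges.

By Shepp's theorem [16], an i.i.d. sequence and its translate by a sequence that is not square-summable have mutually singular laws. This gives the last claim. ∎

**Remark 5.** Theorems 3 and 4 both apply to the filter $(1-z)^q$ for every $q\ge\frac12$. Indeed, $c_l=O(l^{-1-q})$, while $\check c_l$ is positive and of order $l^{q-1}$. For these filters, an adversary who knows the other observations could recover $y_{i,k}$ exactly from the unquantized signals.

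## V. Convergence analysis

Under correlated noises, the quantization errors are no longer martingale differences. The following condition controls their dependence.

**Assumption 5.** $\mathbb E\min\{1,c_l^2\xi^2\}=O(l^{-3})$, where $\xi$ has density $f$.

It holds for innovations of finite variance when $c_l=O(l^{-3/2})$, which includes all filters in Remark 5. It holds for Cauchy innovations when $c_l=O(l^{-3})$.

**Theorem 5.** Suppose Assumptions 1–5 hold, $\gamma+\epsilon<1$ and $3\gamma+\epsilon>2$. Then, for every $0<\rho<\min\{3\gamma+\epsilon-2,\ \beta\mu_H/N\}$,
$$\|\hat\theta_{i,k}-\theta\|^2=O(k^{-\rho})\quad\text{a.s.}$$

*Proof.* The conditions imply $\frac12<\gamma<1$. Use $F_k$, $f_k$ and $e_{ij,k}$ from Lemma B.1. Stack the estimation errors into $\tilde\Theta_k$, and put $\mathbb H=\operatorname{diag}\{Q_1,\dots,Q_N\}$. By the mean value theorem,
$$\tilde\Theta_k=(I-M_k)\tilde\Theta_{k-1}+\Delta_k,\qquad M_k=\beta_k\mathbb H+\mathcal L_k\otimes\varphi_k\varphi_k^\top.$$
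Here $\mathcal L_k$ is the symmetric Laplacian with weights $2\alpha_k\bar a_{ij}f_k(\zeta_{ij,k})/\sigma_k$, where $\zeta_{ij,k}$ lies between $(C_{ij}-x_{i,k})/\sigma_k$ and $(C_{ij}-x_{j,k})/\sigma_k$. The $i$-th block of $\Delta_k$ is
$$\beta_k\bar H_i^\top(y_{i,k}-\bar H_i\theta)+\alpha_k\varphi_k\sum_{j\in\mathcal N_i}(e_{ij,k}-e_{ji,k}).$$
In particular, $M_k\ge0$ and $\|M_k\|=O(k^{-\gamma-\epsilon})$.

Put $\eta=(3\gamma+\epsilon-1-\rho)/2$, which lies in $(\frac12,\gamma)$. By Lemma B.1 and Assumption 2, $\sum_kk^{\gamma-\eta}\Delta_k$ converges almost surely. Work on this event. By Abel summation, $r_k=\sum_{l>k}\Delta_l$ satisfies
$$\|r_k\|^2=O(k^{2\eta-2\gamma})=O(k^{\gamma+\epsilon-1-\rho}).$$
The vector $Y_k=\tilde\Theta_k+r_k$ obeys $Y_k=(I-M_k)Y_{k-1}+M_kr_{k-1}$. Once $M_k\le I$, convexity of the square in an eigenbasis of $M_k$ gives
$$\|Y_k\|^2\le\|Y_{k-1}\|^2-Y_{k-1}^\top M_kY_{k-1}+O(k^{-1-\rho}).\tag{6}$$
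Thus the estimates are bounded, and the numbers $f_k(\zeta_{ij,k})$ are bounded away from zero. Since $\gamma+\epsilon<1$, for any $\omega>0$ and all large $k$,
$$kM_k\ge\beta\mathbb H+\omega\bar{\mathcal L}\otimes\varphi_k\varphi_k^\top.$$
Over $n$ consecutive times, the right sides sum to $n\beta\mathbb H+\omega\bar{\mathcal L}\otimes I$. As $\omega\to\infty$, the smallest eigenvalue of this matrix tends to the minimum of the form $n\beta\mathbb H$ over unit consensus vectors, which is $n\beta\mu_H/N$. Choose $\rho'>\rho$ and $\omega$ so that the eigenvalue exceeds $n\rho'$.

For $k\le t<k+n$, the recursion gives $\|Y_t-Y_k\|=o(1)(\|Y_k\|+k^{-\rho/2})$. Summing (6) therefore yields, for large $k$,
$$\|Y_{k+n}\|^2\le(1-n\rho'/k)\|Y_k\|^2+O(k^{-1-\rho}).$$
Since $\rho'>\rho$, induction gives $\|Y_k\|^2=O(k^{-\rho})$. The same bound holds for $\|r_k\|^2$, which proves the theorem. ∎

## VI. Trade-off between privacy and convergence rate

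**Theorem 6.** Suppose Assumptions 1–5 hold. For any $\chi\in[1,2)$ and $\rho\in(0,2-\chi)$, the parameters of Algorithm 1 can be chosen so that every sensor satisfies
$$\mathcal I_{\mathtt S}(y_{i,k}|\mathcal V_{i,k})=O(k^{-\chi}),\qquad\|\hat\theta_{i,k}-\theta\|^2=O(k^{-\rho})\quad\text{a.s.}$$

*Proof.* Put $\epsilon=(\chi-1)/2$. As $\gamma\uparrow1-\epsilon$, the number $3\gamma+\epsilon-2$ tends to $2-\chi$. Choose $\gamma<1-\epsilon$ so that this number exceeds $\rho$. Then take $\beta$ large enough for Theorems 3 and 5, and $k_0>\beta\max_i\|Q_i\|$. A sensor with $\bar H_i=0$ does not use its observations and has zero leakage. ∎

**Remark 6.** These are the exponents of [3, Theorem 5], now obtained without independence over time.

## VII. Examples

The following examples are analytical. They use stationary Gaussian noises, binary-valued quantizers with zero thresholds, and the constant direction $a=(1,\dots,1)^\top/\sqrt m$.

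**Example 1 (unbounded gain).** Let $d_t=\xi_t-\xi_{t-1}$, so that $\nu^2=1$ and $\kappa=1$. Without quantization, the information is
$$a^\top\Sigma^{-1}a=\frac{(m+1)(m+2)}{12}.$$
Since $W(3)=5/12$, equation (1) gives $\lambda_{5/4}=5/12$, and hence $\lambda_1\ge5/12$. At zero input, adjacent bits have correlation $-1/3$, so the sum of the bits has variance $(m+2)/3$. The Cramér-Rao inequality for this sum and Corollary 1 give
$$\frac6\pi\cdot\frac m{m+2}\le a^\top\mathcal I_S(0)a\le\frac{12}5.$$
For large $m$, the leakage lies between $1.9$ and $2.4$, and the gain of the quantizer has order $m^2$.

**Example 2 (gain below $\pi/2$).** Let $\Sigma_{rt}=2^{-|r-t|}$. Then $K\le5/3$, $a^\top\Sigma a\to3$ and $a^\top\Sigma^{-1}a\to1/3$. By Proposition 1,
$$\limsup_{m\to\infty}\frac{a^\top\Sigma^{-1}a}{a^\top\mathcal I_S(0)a}\le1+\frac59\Big(\frac\pi2-1\Big)<1.32.$$
The multiplicative bound therefore fails under correlation, in agreement with [11].

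**Example 3 (the role of the metric).** In Example 1, compare the inputs $0$ and $\delta a$ for a fixed $\delta>0$. Let $A$ be the event that all noisy signals are non-positive. At input $0$, it has probability $1/(m+1)!$.

At input $\delta a$, the event forces $\xi_t+t\delta/\sqrt m$ to be non-increasing. Hence
$$\sum_{t=0}^m\Big(t-\frac m2\Big)\xi_t\le-\frac\delta{\sqrt m}\sum_{t=0}^m\Big(t-\frac m2\Big)^2,$$
which has probability at most $e^{-\delta^2m^2/24}$. For any order $p>1$, the Rényi divergence of the first output law from the second is thus at least
$$\frac{\delta^2m^2}{24}-\frac p{p-1}\ln(m+1)!\longrightarrow\infty.$$
An added white Gaussian noise would keep this divergence bounded. The additive effect therefore holds for Fisher information but fails for Rényi differential privacy.

## VIII. Conclusion

Under Gaussian privacy noises, the effect of a quantizer on Fisher information is additive, and the factor $\pi/2$ is the white-noise case. For binary-valued quantizers, the variance that can be guaranteed has exact order $1/(1+\kappa)$ in the filter memory. Consequently, 1-bit distributed estimation remains private under noises for which the unquantized signals have infinite leakage.

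Two questions are left open. The exact value of $\lambda_\kappa^*$ for $\kappa>0$ is not determined. Also, the construction in Theorem 2 is non-stationary, so the order $\nu^4/\sigma^2$ in Corollary 1 may be improvable for stationary noises.

## Appendix A. Lemmas for the privacy analysis

A function $g$ is called *admissible* if it is locally Lipschitz and both $\int fg^2$ and $\mathcal J(g)=\int((fg)')^2/f$ are finite.

**Lemma A.1.** Consider a quantized mechanism, and split $T$, $x$ and $a$ as in the proof of Theorem 1. Given $\xi_1$, the later outputs form a mechanism with matrix $T'$ and input $x'+\xi_1\tau$. Let $\mathcal I'(\xi_1)$ be its Fisher information at that input. Suppose $g$ is admissible, and $g(v)=a_1$ whenever $x_1+v$ is a threshold of the first step. Then
$$a^\top\mathcal I_S(x)a\le\mathcal J(g)+\mathbb E\big[(a'-g(\xi_1)\tau)^\top\mathcal I'(\xi_1)(a'-g(\xi_1)\tau)\big].$$

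*Proof.* Assume the right side is finite. Let $s_1$ correspond to the interval with endpoints $l<r$, possibly infinite. Let $p_{s_1}$ be the output law of the remaining mechanism. Then
$$p(s|x)=\int_{l-x_1}^{r-x_1}f(v)\,p_{s_1}(s'|x'+v\tau)\,dv.$$
Both $fg$ and $(fg)'$ are integrable, so $fg$ vanishes at infinity. Differentiate, use $g=a_1$ at the finite endpoints, and write the boundary term as the integral of its derivative:
$$
\begin{aligned}
a^\top\nabla p(s|x)&=-\big[fg\,p_{s_1}\big]_{l-x_1}^{r-x_1}+\int_{l-x_1}^{r-x_1}f\,a'^\top\nabla p_{s_1}\,dv\\
&=\int_{l-x_1}^{r-x_1}\Big(-\frac{(fg)'}f+(a'-g\tau)^\top\nabla\ln p_{s_1}\Big)f\,p_{s_1}\,dv.
\end{aligned}
$$
Thus $a^\top\nabla\ln p(S|x)$ is the conditional expectation, given $S$, of the expression in parentheses at $v=\xi_1$. Its first term is a function of $\xi_1$, and its second term has mean zero given $\xi_1$. The two terms are orthogonal, and Jensen's inequality proves the lemma. ∎

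**Lemma A.2.** Equation (1) has a unique positive root, which decreases in $\kappa$ and satisfies (2). For $0<\lambda<\lambda_\kappa$ and every $c\in\mathbb R$,
$$G_c(\lambda):=\sum_{r\ge1}\frac{h_r(c)^2}{(r+1)\lambda+\kappa}>1.$$

*Proof.* Mehler's formula states that, for $0\le u<1$,
$$\sum_{r\ge0}u^rh_r(c)^2=\frac{\exp(uc^2/(1+u))}{\sqrt{1-u^2}}.$$
Subtract $1$ and integrate against $\lambda^{-1}u^{\kappa/\lambda}\,du$. This gives $G_c(\lambda)\ge G_0(\lambda)=W(\kappa/\lambda)/\lambda$.

Since $\sum_rh_r(0)^2=\infty$, the function $G_0$ decreases strictly and continuously from $\infty$ to $0$. It also decreases in $\kappa$. This proves every claim except (2).

Clearly $\lambda_0=W(0)=\pi/2-1$. Put $s=\kappa/\lambda_\kappa$. Then
$$\kappa\lambda_\kappa=sW(s)^2,\qquad(1+\kappa)\lambda_\kappa=W(s)+sW(s)^2.$$
The Wallis integral $W(s)+1/(s+1)=\int_0^{\pi/2}\sin^st\,dt$ lies between $\sqrt{\pi/(2s+2)}$ and $\sqrt{\pi/(2s)}$. This gives the limit in (2). For $s\ge5$, it also gives
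$$sW(s)^2\ge\tfrac56\big(\sqrt{\pi/2}-1/\sqrt6\big)^2>0.59>\lambda_0.$$

Now let $s\le5$. Since $-W'(0)=\frac\pi2\ln2-1<0.16\lambda_0$, Jensen's inequality gives $W(s)\ge\lambda_0e^{-0.16s}$. The inequality $W(s)+sW(s)^2\ge\lambda_0$ therefore follows from
$$e^{0.32s}-e^{0.16s}\le\lambda_0s.$$
The left side is convex, vanishes at $0$, and is less than $2.73<5\lambda_0$ at $s=5$. Hence this inequality holds on $[0,5]$. ∎

**Lemma A.3.** Let $\mathcal C\subset\mathbb R$ have at most $L-1$ points. An admissible $\psi$ satisfying (4) exists in each of the following cases:

a) $\lambda^{-1}=12J(L-1)^2(1+\kappa)$, in which case $\psi$ can be taken bounded;

b) $f=\phi$, $L=2$ and $0<\lambda<\lambda_\kappa$, in which case $\psi$ can be taken to be a polynomial.

*Proof.* If $\mathcal C$ is empty, take $\psi=0$. Assume it is nonempty. Expectations below are taken under $f$.

a) Note that $\sup f\le\frac12\int|f'|\le\sqrt J/2$. Put
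$$p=\frac1{2(1+\kappa)},\qquad\delta=\frac p{(L-1)\sqrt J},\qquad B(v)=\max\Big\{0,\,1-\frac{\operatorname{dist}(v,\mathcal C)}\delta\Big\}.$$
Integration around each point of $\mathcal C$ gives
$$\mathbb EB\le\frac p2\le\frac14,\qquad\mathbb EB^2\le\frac p3,\qquad\mathbb E(B')^2\le\frac p{\delta^2}.$$
Let $\psi=(B-\mathbb EB)/(1-\mathbb EB)$. Then $\psi=1$ on $\mathcal C$, $\mathbb E\psi=0$ and $|\psi|\le1$. Furthermore,
$$\kappa\,\mathbb E\psi^2\le\frac8{27},\qquad\mathbb E(\psi')^2\le\frac{32}9J(L-1)^2(1+\kappa).$$
Since $(f\psi)'/f=\psi f'/f+\psi'$ and $(1+\sqrt{32}/3)^2<25/3$, the triangle inequality gives $\lambda\mathcal J(\psi)\le25/36$. Finally, $25/36+8/27<1$.

b) Let $\mathcal C=\{c\}$. By Lemma A.2, there is $R$ such that the sum $G$ of the first $R$ terms of $G_c(\lambda)$ is at least $1$. Put
$$\psi(v)=\frac1G\sum_{r=1}^R\frac{h_r(c)h_r(v)}{(r+1)\lambda+\kappa}.$$
Then $\psi(c)=1$ and $\mathbb E\psi=0$. Since $-(\phi h_r)'/\phi=\sqrt{r+1}\,h_{r+1}$, orthonormality gives $\lambda\mathcal J(\psi)+\kappa\mathbb E\psi^2=1/G\le1$. ∎

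## Appendix B. A lemma for the convergence analysis

The proof below uses a martingale decomposition of the kind that is standard in stochastic approximation with dependent noises [17].

**Lemma B.1.** Assume the conditions of Theorem 5. Let $F_k$ and $f_k$ be the distribution function and density of $d_{ij,k}/\sigma_k$, and put
$$e_{ij,k}=a_{ij,k}s_{ij,k}-\bar a_{ij}\big(2F_k((C_{ij}-x_{i,k})/\sigma_k)-1\big).$$

a) The densities $f_k$ are uniformly bounded, uniformly Lipschitz, and uniformly bounded away from zero on each compact set.

b) For every $\eta>\frac12$, the series $\sum_kk^{-\eta}\varphi_ke_{ij,k}$ converges almost surely.

*Proof.* Drop the link indices, and put $Z_{k,l}=\sum_{r=l}^{k-1}c_r\xi_{k-r}$. Truncating each summand at $1$ and using symmetry gives
$$\mathbb E\min\{1,Z_{k,l}^2\}\le\sum_{r\ge l}\mathbb E\min\{1,c_r^2\xi^2\}=O(l^{-2}).\tag{B.1}$$
In particular, the variables $Z_{k,1}$ are tight. Since $f_k(u)=\mathbb Ef(u-Z_{k,1})$, part a) follows.

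For b), the inequality $\|I-\beta_kQ_i\|\le1$ gives $\|\hat\theta_{i,k}-\theta\|_2=O(k^{1-\gamma})$. Hence
$$\|\hat\theta_{i,k}-\hat\theta_{i,k-1}\|_2=O(k^{-\gamma}).\tag{B.2}$$
Let $\mathcal F_k$ be generated by all observations, chain states and innovations up to time $k$. For deterministic $u$ and $0\le l\le k$, define
$$g_{k,l}(u)=\mathbb E\big[a_k(2\mathbb I_{\{d_k/\sigma_k\le u\}}-1)\,\big|\,\mathcal F_{k-l}\big]-\bar a(2F_k(u)-1).$$
For $l\ge1$, the conditional expectation equals $\mathbb E[a_k|\mathcal F_{k-l}]\,(2F_l(u-Z_{k,l})-1)$. Its first factor is $\bar a+O(\varrho^l)$ for some $\varrho<1$, and $F_k(u)=\mathbb EF_l(u-Z_{k,l})$. By a) and (B.1), the Lipschitz constant of $g_{k,l}$ therefore has $L^2$ norm $O(1/l)$. Also, $\sup_u|g_{k,k}(u)|=O(\varrho^k)$.

For fixed $k$, put $u_r=(C_{ij}-\varphi_k^\top\hat\theta_{i,r-1})/\sigma_k$, which is $\mathcal F_{r-1}$-measurable. Telescoping gives $e_k=\sum_{l=0}^{k-1}D_{k,l}+R_k$, where
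$$
\begin{aligned}
D_{k,l}&=g_{k,l}(u_{k-l})-g_{k,l+1}(u_{k-l}),\\
R_k&=g_{k,k}(u_1)+\sum_{l=1}^{k-1}\big(g_{k,l}(u_{k-l+1})-g_{k,l}(u_{k-l})\big).
\end{aligned}
$$
By (B.2) and the Cauchy-Schwarz inequality,
$$\mathbb E|R_k|=O\Big(\varrho^k+\sum_{l=1}^{k-1}l^{-1}(k-l)^{-\gamma}\Big)=O(k^{-\gamma}\ln k).$$
Since $\eta+\gamma>1$, the series $\sum_kk^{-\eta}|R_k|$ converges almost surely.

For each fixed $l$, the variables $D_{k,l}$ are martingale differences in $k$. For $l\ge1$, replace $Z_{k,l}$ by $Z_{k,l+1}$ and $\mathbb E[a_k|\mathcal F_{k-l}]$ by $\bar a$ in $g_{k,l}(u_{k-l})$. The result is $\mathcal F_{k-l-1}$-measurable, and the change is $O(\varrho^l+\min\{1,|c_l\xi_{k-l}|\})$. Conditional expectation is the best $L^2$ approximation, so Assumption 5 gives $\|D_{k,l}\|_2=O((l+1)^{-3/2})$. This also holds for $l=0$ by boundedness.

Each series $\sum_kk^{-\eta}\varphi_kD_{k,l}$ therefore converges almost surely. By Doob's inequality, the supremum of its partial sums has $L^2$ norm $O((l+1)^{-3/2})$. These suprema are almost surely summable in $l$, and dominated convergence proves b). ∎
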